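\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hel}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\hfill$\Box$}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A $d^{d/2}$ barrier for the symmetric noisy-gradient\\ training of deep backward schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
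\maketitle

\begin{abstract}
The deep backward schemes of Hur\'e, Pham and Warin fail from dimension ten on one of their test equations, whose solution contains $\cos(x_1+2x_2+\dots+dx_d)$. The failure was attributed to the expressive power of the networks. We show that their own architecture approximates the solution and its gradient within $O(e^{-\sqrt d})$, and that for large $d$ the obstruction lies in the training. Take any architecture and optimizer that treat the coordinates symmetrically and use expected gradients, or clipped gradients on batches of polynomial size, with a small Gaussian perturbation. Unless they make $d^{(1/2-o(1))d}$ steps, the mean square error at dates bounded away from zero is at least $1/2-o(1)$. The exponent is optimal in our query model. Under the learning with errors assumption, every symmetric polynomial-time training from samples with inverse-polynomial label noise fails too. The results with samples require the terminal condition and the source to be evaluated on independent paths. We also identify the wrong answer. If training has subexponential cost, uses $N\gg d^2$ time steps, and ends at bounded networks that are nearly stationary in the output layer, then the error on $u(0,x_0)$ tends to an explicit constant, about $-0.2828$.
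\end{abstract}

\noindent{\bf Key words:} Deep backward dynamic programming, high-dimensional PDEs, optimization error, lower bounds, learning with errors.

\medskip
\noindent{\bf MSC Classification:} 60H35, 65M15, 68Q17, 68T07.

\section{Introduction}

We study the cost of training the deep backward schemes DBDP1 and DBDP2 of \cite{HPW} on the semilinear equation
\begin{equation}\label{pde}
\left\{\begin{aligned}
\partial_tu+\Lc u+k(t,x)+q\big(u,d^{-1/2}D_xu\big)&=0&&\text{on }[0,1)\times\R^d,\\
u(1,\cdot)&=g&&\text{on }\R^d,
\end{aligned}\right.
\end{equation}
where $\Lc=\frac1{2d}\Delta$, $q(y,z)=\frac12y\,\nu\cdot z+\frac12y^2$ and $\nu=d^{-1/2}(1,\dots,1)$. The data $k$ and $g$ are those for which the solution is
\begin{equation}\label{sol}
u(t,x)=(1-t)A(x)+\cos(w\cdot x),\qquad w=(1,2,\dots,d),
\end{equation}
with $A(x)=\frac1d\sum_j\big(\sin(x_j)1_{x_j<0}+x_j1_{x_j\ge0}\big)$. The forward process is $X_t=x_0+W_t/\sqrt d$, where $W$ is a Brownian motion and $x_0=(\frac12,\dots,\frac12)$. The associated backward SDE has the solution $Y_t=u(t,X_t)$, $Z_t=d^{-1/2}D_xu(t,X_t)$.

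This is the test case of \cite[Section 5.2]{HPW}. Both schemes give wrong values there for $d\ge10$, and larger networks do not help. The authors suggest that the solution is too complex for their networks to represent, and that this is the only limitation of the method. Their convergence theorems assume that each loss is minimized exactly. We ask how far the theorems, and the numerical range of the method, can be extended once the minimization has to be carried out by a gradient method.

Several lines of work bear on this question.
\begin{itemize}
\item The approximation error of deep backward schemes is analysed in \cite{HPW,GPW}, and their generalization error in \cite{OXW}. These are upper bounds, and they leave out the optimization.
\item Periodic ridge functions are known to be hard for gradient methods with perturbed gradients \cite{Sh}. The symmetry of an algorithm turns a single target into a whole class \cite{Ng,Sh}. The closest result to ours is due to Abbe and Boix-Adser\`a \cite{AB}, who bound what equivariant noisy gradient descent on an expected loss can learn in one regression.
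\item Mini-batches are more delicate. With batch size $B$ and rounded gradients, training reduces to statistical queries when the precision is much coarser than $B^{-1/2}$, and can emulate any learning algorithm when it is finer than $1/(8B)$ \cite{AKMSS}. Barzilai and Shamir \cite{BS} treat unperturbed stochastic gradient descent (SGD) on a periodic target, for one hidden layer, the correlation loss and $\exp(d^\alpha)$ steps, $\alpha<1/2$.
\item Learning a noisy cosine neuron with a random direction is as hard as lattice problems \cite{SZB}; see also \cite{GVV}. Cryptographic hardness is combined with symmetry in \cite{Sh,AB}.
\end{itemize}

Our results concern the single equation \eqref{pde}, as $d\to\infty$. The training is assumed symmetric, which means that it ignores the order of the coordinates. This is the case for fully connected networks with i.i.d.\ initialization, trained by SGD or Adam.
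\begin{itemize}
\item[(1)] The architecture of \cite{HPW} approximates $Y$ and $Z$ within $O(e^{-\sqrt d})$ (Proposition \ref{prop}).
\item[(2)] With noisy gradients, $(cd)^{d/2}$ steps leave a mean square error of at least $1/2-o(1)$ at all dates in $[\tau,1)$, where $c=c(\tau)>0$ (Theorem \ref{thm1}). The size of the networks is arbitrary. For clipped gradients on batches of polynomial size $B$, the noise per coordinate may be as small as $1/(B\sqrt d)$, which is below the weight of a single sample. A procedure in the same query model succeeds with $d^{d/2}e^{O(d)}$ steps.
\item[(3)] Equation \eqref{pde} contains an instance of learning with errors (LWE). If LWE is hard, polynomial-time training fails without clipping or gradient noise, as soon as the values of $k$ and $g$ carry an inverse-polynomial noise (Theorem \ref{thm2}).
\item[(4)] Suppose that the cost is subexponential, that the number $N$ of time steps satisfies $N/d^2\to\infty$, and that the trained networks are bounded and nearly stationary in the output layer. Then both schemes return $u(0,x_0)+\mathfrak b+o(1)$, where $\mathfrak b\approx-0.2828$ comes from a Riccati equation (Theorem \ref{thm3}).
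\end{itemize}
With expected gradients, these statements cover the schemes as published. With samples, we require that at the first backward step $g$ and $k$ be evaluated on independent batches (Remark \ref{remsplit}).

For expected gradients and a single regression, the lower bound in (2) is the argument of \cite{AB} together with our estimate \eqref{rho}. The mini-batch case needs a different proof. It combines a hybrid argument, in the spirit of Cheu and Ullman's privacy lower bounds \cite{CU}, with a discrepancy inequality. To our knowledge, the sharp exponent and the limit in (4) have no counterpart in earlier work.

Section \ref{secNN} proves the approximation result. Section \ref{secalgo} recalls the schemes and defines the training models. The lower bounds and the limit theorem are in Section \ref{secconv}, and Section \ref{secnum} compares them with the published experiments.

\section{Neural networks as approximators of the solution}\label{secNN}

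We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|=\|\cdot\|_2$. Limits are taken as $d\to\infty$, and the constants $c,C>0$ do not depend on $d$ or on the time grid. Set
\[
\phi_t=w\cdot X_t,\qquad \lambda=\frac{|w|^2}{2d}=\frac{(d+1)(2d+1)}{12},\qquad\text{so that}\quad \E e^{\ii\phi_t}=e^{\ii\phi_0-\lambda t}.
\]
Let $\bar x$ be the mean of the coordinates of $x$. Then $\bar X_t$ is Gaussian with mean $\frac12$ and variance $t/d^2$. Moreover $A(X_t)=\bar X_t$ unless some coordinate is negative, which has probability at most $de^{-d/8}$. Hence
\begin{equation}\label{estA}
\|A(X_t)-\bar X_t\|_4\le Ce^{-cd},\qquad \|A(X_t)-\tfrac12\|_4\le C/d .
\end{equation}

\begin{Proposition}\label{prop}\emph{(Expressivity)}
For each $t\in[0,1]$ there are networks $\Uc$ and $\Zc$, each with two hidden layers of $d+10$ $\tanh$ neurons, such that
\[
\|Y_t-\Uc(X_t)\|_4+\|Z_t-\Zc(X_t)\|_4\le Ce^{-\sqrt d}.
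\]
\end{Proposition}

\noindent{\bf Proof.} We may take $d$ large.

\smallskip
\noindent{\it Step 1.} Let $J=\lfloor d/4\rfloor$, $\beta=J^{-1/2}$ and $\psi(y)=\tanh(\beta(y+\frac\pi2))-\tanh(\beta(y-\frac\pi2))$. This function is the convolution of $1_{[-\pi/2,\pi/2]}$ with $\beta\cosh^{-2}(\beta\,\cdot)$, so Poisson summation gives
\[
\sum_{j\in\mathbb Z}\psi(y-2\pi j)=1+\frac2\beta\sum_{l\ge1}\frac{\sin(\pi l/2)}{\sinh(\pi l/2\beta)}\cos(ly).
\]
The function
\[
\Phi(y)=\frac\beta2\sinh\Big(\frac\pi{2\beta}\Big)\Big(\sum_{|j|\le J}\psi(y-2\pi j)-1\Big)
\]
uses at most $d+2$ neurons. The harmonics $l\ge3$ contribute at most $Ce^{-\pi\sqrt J}$ after this normalization. For $|y|\le\pi J$, the omitted terms $\psi(y-2\pi j)$ sum to at most $4e^{-2\pi\sqrt J}$. Therefore $|\Phi-\cos|\le Ce^{-\pi\sqrt J}$ on $[-\pi J,\pi J]$. Also $|\Phi|\le e^{\pi\sqrt J/2}$ on $\R$, since the sum lies in $[0,2]$.

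\smallskip
\noindent{\it Step 2.} Put $y=(\phi_t-\phi_0+\omega)/d$, where $\omega\in[-\pi,\pi]$ is chosen so that $\cos(dy)$ equals $\cos\phi_t$, or $\sin\phi_t$. The variance of $y$ is at most $1$, so $|y|>\pi J$ has probability at most $Ce^{-cd^2}$. The Chebyshev polynomial $T_d$ satisfies $|T_d'|\le Cd^2$ on $[-1-d^{-2},1+d^{-2}]$, and $|T_d(\Phi)|\le e^{Cd^{3/2}}$ on $\R$. Thus
\[
\|T_d(\Phi(y))-\cos(dy)\|_4\le Cd^2e^{-\pi\sqrt J}.
\]
On the bounded range of $\Phi$, $T_d$ is a uniform limit as $\eps\to0$ of combinations of the $d+1$ neurons $s\mapsto\tanh(j\eps s+s_0)$, $0\le j\le d$. This follows by taking finite differences at a point $s_0$ where no derivative of $\tanh$ vanishes, as in \cite[Section 3]{Pi}. These neurons form the second layer.

One more neuron in each layer gives $\eps^{-1}\tanh(\tanh(\eps\bar X_t))$, which tends to $\bar X_t$ in $L^4$. With \eqref{estA}, this proves the bound for $Y_t$. Finally, up to $O(e^{-cd})$ in $L^4$, $Z_t$ is a constant vector minus $d^{-1/2}w\sin\phi_t$. We conclude since $d^{-1/2}|w|\le d$ and $d^3e^{-\pi\sqrt J}\le Ce^{-\sqrt d}$. \ep

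\section{Gradient-trained deep backward schemes}\label{secalgo}

\subsection{The schemes DBDP1 and DBDP2 of \cite{HPW}}

Let $h=1/N$, $t_i=ih$, $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, and let $\E_i$ be the conditional expectation at time $t_i$. The schemes start from $\widehat\Uc_N=g$. For $i=N-1,\dots,0$, they obtain $(\widehat\Uc_i,\widehat\Zc_i)$ by training on
\begin{equation}\label{loss}
L_i(\Uc,\Zc)=\E\big|\widehat\Uc_{i+1}(X_{t_{i+1}})-\Uc-\Zc\cdot\Delta W_i+hk(t_i,X_{t_i})+hq(\Uc,\Zc)\big|^2,
\end{equation}
with $\Uc,\Zc$ evaluated at $X_{t_i}$. In DBDP1, $\Zc$ is a second network. In DBDP2, $\Zc=d^{-1/2}D_x\Uc$.

\begin{Remark}\label{remmin}
The networks of Proposition \ref{prop} are almost global minimizers for DBDP1. If $r$ is the residual in \eqref{loss} and $\bar Z=h^{-1}\E_i[\widehat\Uc_{i+1}(X_{t_{i+1}})\Delta W_i]$, then $L_i$ equals $\|\E_ir\|^2+h\|\bar Z-\Zc\|^2$ plus a term independent of $(\Uc,\Zc)$. Along the exact solution, $\|\E_ir\|\le C(h^{3/2}+h^2\lambda^2)$ and $\|\bar Z-Z_{t_i}\|\le Ch\lambda^{3/2}$. So if $N$ is polynomial in $d$ and $N/d^6\to\infty$, these networks minimize the successive losses up to $o(h^2)$.
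\end{Remark}

We need the explicit form of the source. Let $a=(1-t)A$ and $b=\frac1d\sum_j\partial_ja$, so that $|b|$ and $|\Lc a|$ are at most $1/d$. Substituting \eqref{sol} in \eqref{pde} gives $k(t,x)=\bar k(t,x)+\tilde k(t,x,w\cdot x)$, where
\begin{align*}
\bar k&=A-\Lc a-\tfrac12a(a+b)-\tfrac14,\\
\tilde k(t,x,\varphi)&=\big(\lambda-a-\tfrac b2\big)\cos\varphi+\tfrac{d+1}4\,a\sin\varphi+\tfrac{d+1}8\sin2\varphi-\tfrac14\cos2\varphi .
\end{align*}
Write $\tilde k_t=\tilde k(t,X_t,\phi_t)$ and $\kappa(t)=\frac14-\frac18(1-t)^2$. By \eqref{estA}, uniformly in $t$,
\begin{equation}\label{estk}
\|\bar k(t,X_t)-\kappa(t)\|\le\frac Cd,\qquad\|\tilde k_t\|\le C\lambda,\qquad
\E\tilde k_t=\lambda e^{-\lambda t}\cos\phi_0+O\Big(de^{-\lambda t}+\frac1d\Big).
\end{equation}
The last estimate uses the Gaussian identity $\E[\bar X_te^{\ii\phi_t}]=\big(\frac12+\ii t\frac{d+1}{2d}\big)e^{\ii\phi_0-\lambda t}$.

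\subsection{Training procedures}

The \emph{label} at date $t$ is $\ell_t=k(t,X_t)$ for $t<1$, and $\ell_1=g(X_1)$. Given $X_t$, the formulas above express it as a trigonometric polynomial of degree at most two in the \emph{phase} $\phi_t$.

A \emph{procedure} is a randomized algorithm that makes at most $K$ adaptive queries, where $K\ge N$. It outputs the pairs $(\widehat\Uc_i,\widehat\Zc_i)$ backward in time, and it queries only grid dates $t\ge t_i$ before it outputs pair $i$. All its queries are of one of the three types below. Here $F$ is a real function and $H$ a vector function of the Brownian path on the grid, both chosen by the procedure. The dimension of $H$ is arbitrary, $\Xi$ is a fresh standard Gaussian vector, and $\delta\in(0,1]$.
\begin{itemize}
\item[{\bf(Q1)}] \emph{Expected gradients.} The answer is $\E[\ell_tH]+\delta\Xi$, where $\|H\|_4\le1$. The \emph{cost} of the procedure is $\Kc=K/\delta^2$.
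\item[{\bf(Q2)}] \emph{Mini-batch gradients.} The answer is $\frac1B\sum_{j=1}^BG_j+\delta\Xi$. The $G_j$ are fresh independent copies of $G$, the projection of $(\ell_t-F)H$ on the Euclidean unit ball. The \emph{cost} is $\Kc=KB^2\exp\big(6/(B\delta)^2\big)$.
\item[{\bf(Q3)}] \emph{Samples.} The answer is a fresh path together with $\ell_t+\delta\Xi$.
\end{itemize}
For $i<N-1$, the gradient of the integrand of \eqref{loss} in the network parameters has the form $(\ell_{t_i}-F)H$, with $F$ and $H$ determined by the current networks. So one gradient step is one query, and $\delta$ is measured relative to $\|H\|_4$ or to the clipping radius. Warm starts, restarts, momentum and changes of architecture are all allowed.

\begin{Remark}\label{remsplit}
The gradient of $L_{N-1}$ is a sum of two expectations, one containing $g$ and the other $k$. In (Q1) it takes two queries. In (Q2) and (Q3) we require the two terms to be estimated on independent batches, which is still an unbiased estimator of the same gradient before clipping. Our proofs need this, because two labels on one path carry information about $w\cdot\Delta W_{N-1}$.
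\end{Remark}

Let $\mathcal W$ be the set of the $d!$ rearrangements of $w$, and $\Av_v$ the average over $v\in\mathcal W$. Since $A$, $q$ and $x_0$ are symmetric, replacing $w$ by $v$ in \eqref{sol} only relabels the coordinates. Call the resulting problem $(P_v)$.

\medskip
\noindent{\bf(A1)} The procedure is \emph{symmetric}: for every $v\in\mathcal W$, its output on $(P_v)$, with the relabelling undone, has the same law as its output on $(P_w)$.

\medskip
This holds when the weights attached to the input coordinates, and to the output coordinates of $\Zc$, are initialized exchangeably and the optimizer commutes with permutations of the parameters. Any procedure becomes symmetric if the coordinates are first shuffled at random.

We write $\PP$ for the randomness of training. The symbol $\E$ refers to a fresh path, with the trained networks frozen.

\section{Non-convergence analysis}\label{secconv}

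We consider one procedure for each $d$. Let $\chi_M$ be the truncation to $[-M,M]$, and set
\[
\Gamma_M(\tau)=\max_{\tau\le t_i<1}\Big(\big|\E[\chi_M(\widehat\Uc_i(X_{t_i}))\cos\phi_{t_i}]\big|+\big|\E[\chi_M(\widehat\Uc_i(X_{t_i}))\,\tilde k_{t_i}]\big|\Big).
\]
The procedure is \emph{blind on $[\tau,1]$} if $\Gamma_M(\tau)\to0$ in probability for every $M$. Here $\tau$ may depend on $d$. When $d^2\tau\to\infty$, blindness implies that, in probability,
\begin{equation}\label{half}
\min_{\tau\le t_i<1}\E\big|Y_{t_i}-\widehat\Uc_i(X_{t_i})\big|^2\ge\tfrac12-o(1).
\end{equation}
Indeed, $Y_t$ is within $C/d$ of $\frac{1-t}2+\cos\phi_t\in[-2,2]$ in $L^2$. For every real $U$,
\[
\big|\tfrac{1-t}2+\cos\phi_t-U\big|^2\ge\cos^2\phi_t+2\big(\tfrac{1-t}2-\chi_2(U)\big)\cos\phi_t ,
\]
and it remains to take expectations.

\subsection{Lower bound for noisy gradients}

\begin{Theorem}\label{thm1}\emph{(Cost of training)}
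Consider procedures of type {\rm(Q1)} or {\rm(Q2)} that satisfy {\bf(A1)}.
\begin{itemize}
\item[(i)] Fix $\tau\in(0,1)$. If $\Kc\le(\tau d/400)^{d/2}$, the procedure is blind on $[\tau,1]$, and \eqref{half} holds.
\item[(ii)] If $\log\Kc=o(d)$, it is blind on $[\tau,1]$ for some $\tau=\tau_d$ with
\begin{equation}\label{tau}
d^2\tau\to\infty,\qquad d\tau\to0 .
\end{equation}
\item[(iii)] There is such a procedure, with $B=\delta=1$ and $K\le N+d^{d/2}e^{Cd}$, whose output satisfies the bound of Proposition \ref{prop} at all dates with probability tending to one.
\end{itemize}
\end{Theorem}

\begin{Remark}
In (Q2), if $\delta\ge1/(B\sqrt d)$ then $\Kc\le KB^2e^{6d}$, so (i) applies whenever $KB^2\le(c\tau d)^{d/2}$. In (Q1), $\delta$ may be as small as $e^{-Cd}$ without affecting the exponent. Part (iii) shows that this exponent is optimal in the query model. It does not say that SGD or Adam attains it.
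\end{Remark}

\begin{Remark}
The driver of \eqref{pde} is quadratic, but this plays no role here. Theorems \ref{thm1} and \ref{thm2} hold with the same proofs for $q=0$ and the same solution, that is, for $k=A-\Lc a+\lambda\cos(w\cdot x)$. This driver satisfies assumption (H1) of \cite{HPW}, with a Lipschitz constant polynomial in $d$. Thus the exact minimizers in \cite[Theorem 4.1]{HPW} cannot be replaced by networks trained in this way at polynomial, or even exponential, cost.
\end{Remark}

The proof rests on the near-orthogonality of the relabelled oscillations, which is measured by
\[
\rho(t)=\Av_v\exp\big(-t|v-w|^2/(2d)\big).
\]

\begin{Lemma}\label{lem1}
Let $t\in(0,1]$. Then
\begin{equation}\label{rho}
\frac1{d!}\le\rho(t)\le\Big(\frac{100}{td}\Big)^{d/2},\qquad\text{and}\quad\rho(t)\le2^{-td^2/400}\quad\text{if }\ t\le\frac{400}d\le1 .
\end{equation}
For every square integrable random vector $H$ and every integer $j\ne0$,
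\begin{equation}\label{bessel}
\Av_v\big|\E[He^{\ii jv\cdot X_t}]\big|^2\le\rho(t)\|H\|^2 .
\end{equation}
Finally, let $\Psi$ be a bounded continuous function on $\R/2\pi\mathbb Z$ that depends measurably on the path. If $\bar\Psi$ is its mean over the circle and $\mathsf V$ its total variation, then
\begin{equation}\label{bv}
\Av_v\big|\E[\Psi(v\cdot X_t)-\bar\Psi]\big|^2\le Cd^4\rho(t)\,\E\mathsf V^2 .
\end{equation}
\end{Lemma}

\noindent{\bf Proof.} The term $v=w$ gives the lower bound in \eqref{rho}. Extending the sum over $\mathcal W$ to $\mathbb Z^d$ gives $d!\,\rho(t)\le(1+\sqrt{2\pi d/t})^d$. The first upper bound follows from $d!\ge(d/e)^d$ and $e(1+\sqrt{2\pi})<10$. In particular $\rho(400/d)\le2^{-d}$. For $t\le400/d$, Jensen's inequality gives $\rho(t)\le\rho(400/d)^{td/400}$.

The Gram matrix of the variables $e^{\ii jv\cdot X_t}$, $v\in\mathcal W$, has entries of modulus $e^{-j^2t|v-v'|^2/(2d)}$. Its absolute row sums, and hence its norm, are at most $d!\,\rho(t)$. This gives \eqref{bessel} and the dual bound
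\begin{equation}\label{dual}
\big\|\Av_vc_ve^{\ii jv\cdot X_t}\big\|^2\le\rho(t)\Av_v|c_v|^2 .
\end{equation}

The inequalities of Koksma and Erd\H os--Tur\'an \cite[Chapter 2]{KN} state together that, for a positive measure $\mu$ of mass at most one on the circle and any integer $J\ge1$,
\[
\Big|\int(\Psi-\bar\Psi)\,d\mu\Big|\le C\,\mathsf V\Big(\frac1J+\sum_{j=1}^J\frac1j\Big|\int e^{\ii j\varphi}\mu(d\varphi)\Big|\Big).
\]
Let $c_v\ge0$ with $\Av_vc_v^2\le1$. For each path, apply this with $J=d!$ to the measure with mass $c_v/d!$ at each point $v\cdot X_t$. Write $\Delta_v=\E[\Psi(v\cdot X_t)-\bar\Psi]$. By the Cauchy--Schwarz inequality, \eqref{dual} and $1/d!\le\sqrt{\rho(t)}$,
\[
|\Av_vc_v\Delta_v|\le C\|\mathsf V\|\sqrt{\rho(t)}\,(2+\log d!).
\]
Taking $c_v$ proportional to the positive part of $\Delta_v$, and then to its negative part, proves \eqref{bv}. \ep

\medskip
We compare $(P_v)$ with a \emph{null problem}, in which the phase in each label is replaced by an independent uniform angle. Let $\Lambda_v$ and $\Lambda_0$ be the laws of the answer to a given query in the two problems. We use the Hellinger distance, defined on densities by $\hel^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$.

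\begin{Lemma}\label{lem2}
For every query of type {\rm(Q1)} or {\rm(Q2)} at a date $t>0$,
\[
\Av_v\hel^2(\Lambda_v,\Lambda_0)\le Cd^4\rho(t)\,\Kc/K .
\]
\end{Lemma}

\noindent{\bf Proof.} In (Q1) both laws are Gaussian with covariance $\delta^2I$, so $\hel^2$ is at most the squared distance between their means divided by $8\delta^2$. The four nonconstant Fourier coefficients of the label have $L^4$ norm at most $Cd^2$. The claim follows from \eqref{bessel}.

In (Q2), let $s=B\delta$ and $\gamma=\mathcal N(0,s^2I)$. Let $\mu_v$ and $\mu_0$ be the laws of $G$ in the two problems. Replace the $B$ samples one at a time. Since $\hel$ is a metric and does not increase under convolution,
\begin{equation}\label{hybrid}
\hel(\Lambda_v,\Lambda_0)=\hel(\mu_v^{*B}*\gamma,\,\mu_0^{*B}*\gamma)\le B\,\hel(\mu_v*\gamma,\,\mu_0*\gamma).
\end{equation}
Thus the whole noise is available to hide each single sample.

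Put $E_\xi(G)=\exp\big(\xi\cdot G/s-|G|^2/(2s^2)\big)$. At the point $s\xi$, the density of $\mu_v*\gamma$ with respect to $\gamma$ is $p_v(\xi)=\int E_\xi\,d\mu_v$, and similarly for $p_0$. With $\xi$ standard Gaussian and $\bar G$ the mean of $\mu_0$,
\[
\hel^2(\mu_v*\gamma,\mu_0*\gamma)\le\E_\xi\frac{(p_v-p_0)^2}{p_0},\qquad
p_0(\xi)\ge\exp\Big(\frac{\xi\cdot\bar G}s-\frac1{2s^2}\Big),
\]
the second bound by Jensen's inequality.

Fix the path and let the phase vary. Then $G=\alpha\mathbf n$, where $\mathbf n$ is a fixed unit vector parallel to $H$ and $\alpha=\chi_1((\ell_t-F)|H|)$. A trigonometric polynomial of degree at most two is monotone on each of at most four arcs covering the circle, and so is $\alpha$. The total variation $\mathsf V_\xi$ of $E_\xi(G)$ in the phase therefore satisfies
\[
\mathsf V_\xi^2\le32\int_{-1}^1\Big(\frac{\xi\cdot\mathbf n}s-\frac\alpha{s^2}\Big)^2E_\xi(\alpha\mathbf n)^2\,d\alpha .
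\]
Divide by $p_0(\xi)$ and shift $\xi$ by $(2\alpha\mathbf n-\bar G)/s$, a vector of norm at most $3/s$. This gives, for every path,
\[
\E_\xi\big[\mathsf V_\xi^2/p_0(\xi)\big]\le64\,e^{5/s^2}\big(s^{-2}+16s^{-4}\big)\le Ce^{6/s^2}.
\]
By \eqref{bv}, $\Av_v(p_v(\xi)-p_0(\xi))^2\le Cd^4\rho(t)\,\E\mathsf V_\xi^2$ for each $\xi$. We conclude by Fubini's theorem and \eqref{hybrid}. \ep

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}

\smallskip
\noindent{\it Step 1.} Stop the procedure once it has output all pairs with $t_i\ge\tau$. Let $\PP_v$ and $\PP_0$ be the laws of its history on $(P_v)$ and on the null problem. Let $\eps_n$ be the value of $\hel^2(\Lambda_v,\Lambda_0)$ for the $n$th query. It is determined by the preceding history. Put $\Sigma_v=\sum_n\eps_n$. Since $\PP_0$ does not depend on $v$ and $\rho$ is nonincreasing, Lemma \ref{lem2} gives
\begin{equation}\label{sigma}
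\Av_v\mathbf E_0\Sigma_v\le Cd^4\Kc\rho(\tau).
\end{equation}

We now use a standard stopping argument. Fix $\eps\in(0,1)$. Define $\widetilde\PP_v$ by answering query $n$ from $\Lambda_v$ if $\eps_1+\dots+\eps_n\le\eps$, and from $\Lambda_0$ otherwise. Let $\tilde\eps_n$ be $\eps_n$ in the first case and $0$ in the second. Let $R_n$ be the likelihood ratio of the $n$th answer with respect to $\Lambda_0$. Under $\PP_0$, the partial products of $\sqrt{R_n}/(1-\tilde\eps_n)$ form a martingale of mean one. Since $\prod_n(1-\tilde\eps_n)\ge1-\eps$, we get $\hel^2(\widetilde\PP_v,\PP_0)\le\eps$, so their total variation distance is at most $\sqrt{2\eps}$. The laws $\PP_v$ and $\widetilde\PP_v$ agree on $\{\Sigma_v\le\eps\}$. Hence, for every event $\mathcal A$,
\begin{equation}\label{transfer}
\PP_v(\mathcal A)\le\PP_0(\mathcal A)+\sqrt{2\eps}+\eps^{-1}\mathbf E_0\Sigma_v .
\end{equation}

\smallskip
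\noindent{\it Step 2.} Let $\Gamma^v$ be $\Gamma_M(\tau)$ computed with the phase $v\cdot X_t$. For any fixed output, \eqref{bessel} gives $\Av_v(\Gamma^v)^2\le CM^2Nd^4\rho(\tau)$. By {\bf(A1)}, \eqref{sigma}, \eqref{transfer} and $N\le\Kc$, for every $\eta>0$,
\[
\PP_w(\Gamma^w>\eta)=\Av_v\PP_v(\Gamma^v>\eta)\le\sqrt{2\eps}+C\big(M^2\eta^{-2}+\eps^{-1}\big)d^4\Kc\rho(\tau).
\]
So the procedure is blind whenever $d^4\Kc\rho(\tau)\to0$. In case (i), \eqref{rho} gives $\Kc\rho(\tau)\le2^{-d}$. In case (ii), take $\tau=400d^{-2}(\log_2\Kc+\sqrt d)$. Then \eqref{tau} holds, and $\Kc\rho(\tau)\le2^{-\sqrt d}$ for large $d$.

\smallskip
\noindent{\it Step 3.} We prove (iii) by identifying $v$ on $(P_v)$. For $p\in\R_+^d$ we have $|p+v|\ge|w|$, so
\[
\vartheta(p):=\big|\E[\ell_1e^{\ii p\cdot X_1}]\big|=\tfrac12e^{-|p-v|^2/(2d)}+O(e^{-\lambda}).
\]
Average $\lceil e^{3d}\rceil$ queries at date $1$ with $F=0$ and $H=(\cos p\cdot X_1,\sin p\cdot X_1)$. The clipping is inactive, and we obtain $\vartheta(p)$ within $e^{-d}$ except with probability $C\exp(-ce^d)$. Do this for every $p$ in the grid $\{0,\sqrt d,\dots,\lceil\sqrt d\rceil\sqrt d\}^d$, and for its translates $p+e_j$ by the coordinate vectors. This takes at most $d^{d/2}e^{Cd}$ queries.

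Some grid point has $|p-v|^2\le d^2/4$. So the grid point with the largest estimate, ties being broken at random, has $\vartheta(p)\ge e^{-d/8}/4$. At this point the estimated ratio $\vartheta(p+e_j)/\vartheta(p)$ equals
\[
\exp\Big(\frac{2(v_j-p_j)-1}{2d}\Big)+O(e^{-7d/8}).
\]
As $|v_j-p_j|\le2d$, this determines the integer $v_j$. The procedure then outputs the relabelled networks of Proposition \ref{prop}, or zero if the vector found is not in $\mathcal W$. It is symmetric. \ep

\subsection{Lower bound for unperturbed optimizers}

We now allow any polynomial-time use of the samples, including SGD or Adam without clipping or gradient noise, second-order methods, and several passes over the data. Real numbers are read to polynomially many digits. We assume the hardness of LWE \cite{Re} with binary secrets, which follows from that of standard LWE \cite{BLPRS}.

\medskip
\noindent{\bf(A2)} For every $p>0$ there are polynomially bounded moduli $Q\ge n^p$, and laws for an integer error $|e|\le Qn^{-p}$, with the following property. Let $\mathbf s$ be uniform in $\{0,1\}^n$. Given $\mathbf s$, draw polynomially many independent pairs $(\mathbf a,\mathbf a\cdot\mathbf s+e\bmod Q)$ with $\mathbf a$ uniform in $\mathbb Z_Q^n$. Then circuits of polynomial size distinguish them from uniform pairs only with an advantage that tends to zero as $n\to\infty$.

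\begin{Theorem}\label{thm2}\emph{(Polynomial-time training)}
Assume {\bf(A2)}. Consider a procedure of type {\rm(Q3)} satisfying {\bf(A1)}. Suppose that its running time, $K$, $1/\delta$ and the time needed to evaluate its outputs are polynomial in $d$. Then it is blind on $[d^{-3/2},1]$, and \eqref{half} holds with $\tau=d^{-3/2}$.
\end{Theorem}

\noindent{\bf Proof.}
{\it Step 1.} We encode the secret in a rearrangement. Let $n=\lfloor d^{1/4}\rfloor$ and $d'=\lfloor d/2\rfloor$. Choose disjoint sets $I_1,\dots,I_n\subset\{1,\dots,d'\}$ of size $\lfloor d'/n\rfloor$. Obtain $v(\mathbf s)\in\mathcal W$ from $w$ by exchanging the entries $l$ and $l+d'$ whenever $l\in I_j$ and $s_j=1$. Then
\[
v(\mathbf s)\cdot X_t=w\cdot X_t+\mathbf s\cdot\zeta,\qquad\zeta_j=d'\sum_{l\in I_j}\big(X_t^l-X_t^{l+d'}\big).
\]
For $t\ge d^{-3/2}$, the $\zeta_j$ are independent centered Gaussians with variance at least $cd^{1/4}$. So the density of $\zeta$ modulo $2\pi$, relative to the uniform law, is $1+O(ne^{-cd^{1/4}})$.

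\smallskip
\noindent{\it Step 2.} Take a challenge pair in $\mathbb Z_Q^n\times\mathbb Z_Q$. Add an independent uniform variable on $[0,1)$ to each coordinate and multiply by $2\pi/Q$. Call the result $(\mathbf a',y')$. Draw the Brownian path conditionally on $\zeta\equiv\mathbf a'$ modulo $2\pi$. This needs only one-dimensional discrete Gaussians and a Gaussian conditioning, and takes polynomial time; a similar lifting is used in \cite{GVV}. Attach to the path the phase $\varphi=w\cdot X_t+y'$. Compute the label with this phase and add $\delta\Xi$.

The law of the simulated path has density $1+O(ne^{-cd^{1/4}})$ relative to the true one. For a uniform challenge, $\varphi$ is uniform and independent of the path. For an LWE challenge, $\varphi$ is within $Cn^{1-p}$ of $v(\mathbf s)\cdot X_t$ modulo $2\pi$. The label is Lipschitz in the phase with constant $Cd^2(1+|A(X_t)|)$. In the LWE case, the simulated run is therefore within
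\[
CK\big(ne^{-cd^{1/4}}+d^2n^{1-p}/\delta\big)
\]
of a run on $(P_{v(\mathbf s)})$ in total variation. We fix $p$ so that this tends to zero.

\smallskip
\noindent{\it Step 3.} Suppose that $\PP(\Gamma_M(d^{-3/2})>\eta)\ge\eta$ for some $M$, some $\eta>0$ and infinitely many $d$. Run the procedure on simulated answers, for the dates $t_i\ge d^{-3/2}$. Then estimate the expectations in $\Gamma_M$ from fresh simulated paths and phases. By Chebyshev's inequality, polynomially many give all of them within $o(1)$, with probability tending to one. Accept if the estimate of $\Gamma_M$ exceeds $\eta/2$.

For a uniform challenge all these expectations vanish, so we accept with probability $o(1)$. For an LWE challenge they are within $o(1)$ of those of $(P_{v(\mathbf s)})$. By {\bf(A1)} we then accept with probability at least $\eta-o(1)$. This contradicts {\bf(A2)}. \ep

\subsection{The limit of the computed value}

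The bound \eqref{half} says nothing about $\widehat\Uc_0(x_0)$, which is the number reported in practice. Near $t=0$ the oscillation is no longer hard to learn, and one could hope that the last steps repair the error. We show that they do not. Fix $M\ge1$ and a sequence $\eta_d\to0$, and consider the following property of a run.

\medskip
\noindent{\bf(A3)} For every $i<N$, $\sup|\widehat\Uc_i|\le M$, $\widehat\Zc_i(X_{t_i})$ is square integrable, and the gradient at $(0,0)$ of
\[
(\alpha,\beta)\longmapsto L_i\big((1+\alpha)\widehat\Uc_i+\beta,\,(1+\alpha)\widehat\Zc_i\big)
\]
has norm at most $\eta_dh$.

\medskip
These two variations rescale the output layer and shift the output bias, in DBDP1 and in DBDP2. So the gradient condition holds at every critical point of the unconstrained training problem. The bound on $\widehat\Uc_i$ is natural, since $|Y_t|\le2$ outside an event of probability $O(e^{-cd})$.

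\begin{Theorem}\label{thm3}\emph{(Limiting error of DBDP1 and DBDP2)}
Consider a procedure as in Theorem \ref{thm1}{\rm(ii)}, or as in Theorem \ref{thm2} under {\bf(A2)}, with $N/d^2\to\infty$. Let
\begin{equation}\label{ode}
y'(s)=\frac14-\frac{s^2}8+\frac{y(s)^2}2,\quad y(0)=0,\qquad\mathfrak b=y(1)-\frac12\approx-0.2828 .
\end{equation}
Then, for every $\eta>0$,
\[
\PP\Big(\text{{\bf(A3)} holds and }\big|\widehat\Uc_0(x_0)-u(0,x_0)-\mathfrak b\big|>\eta\Big)\longrightarrow0 .
\]
\end{Theorem}

\begin{Remark}
The constant depends on neither the architecture nor the optimizer. In the exact solution, the oscillation contributes $\frac12\E\cos^2\phi_t\approx\frac14$ to the mean of the driver, and $k$ compensates for it. A blind scheme keeps the compensation and loses the contribution. If the missing $\frac14$ is added to \eqref{ode}, the solution becomes the correct one, $y(s)=s/2$. We do not prove that a particular optimizer achieves {\bf(A3)}. The theorem says that a run which does has the wrong limit.
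\end{Remark}

\noindent{\bf Proof of Theorem \ref{thm3}.} The procedure is blind on $[\tau,1]$ for some $\tau$ satisfying \eqref{tau}. It therefore suffices to treat a deterministic sequence of outputs for which {\bf(A3)} holds and $\Gamma_M(\tau)\to0$. Note that
\[
h\lambda\to0,\qquad\lambda\tau\to\infty,\qquad\tau\sqrt\lambda\to0,\qquad h/\tau\to0 .
\]
Below, $C$ may depend on $M$, and every $o(1)$ is uniform in $i$. At step $i$ write $U=\widehat\Uc_i(X_{t_i})$, $Z=\widehat\Zc_i(X_{t_i})$, $U^+=\widehat\Uc_{i+1}(X_{t_{i+1}})$, $q=q(U,Z)$, $f=k(t_i,X_{t_i})+q$, and
\[
r=U^+-U-Z\cdot\Delta W_i+hf,\qquad m_i=\E U,\qquad V_i=\operatorname{Var}U,\qquad z_i=\|Z\|.
\]
We have $\|q\|+\|\partial_yq\|\le C(1+z_i)$ and $\|f\|\le C(\lambda+z_i)$. As $q$ is homogeneous of degree two, {\bf(A3)} gives
\begin{equation}\label{stat}
\big|\E[r(1-h\partial_yq)]\big|\le\eta_dh,\qquad\big|\E[r(U+Z\cdot\Delta W_i-2hq)]\big|\le\eta_dh .
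\end{equation}

\smallskip
\noindent{\it Step 1. Consequences of stationarity.} We have $\E[rZ\cdot\Delta W_i]=\E[U^+Z\cdot\Delta W_i]-hz_i^2$. Both $\|\E_ir\|$ and $\|U-2hq\|$ are at most $C(1+hz_i)$. So the second inequality in \eqref{stat} gives $hz_i^2\le C\sqrt h\,z_i+C(1+hz_i)^2$, and for large $d$
\begin{equation}\label{apriori}
hz_i^2\le C .
\end{equation}
Define
\[
S=U-m_i+Z\cdot\Delta W_i,\qquad D=U^+-m_{i+1}-S,\qquad\Dc_i=hz_i^2+\|D\|^2 .
\]
Then $r-\E r=D+h(f-\E f)$. By \eqref{stat},
\[
|\E r|+|\E[rS]|\le C\eta_dh+Ch(1+z_i)\|r\| .
\]
Insert this in $\|r\|\le|\E r|+\|D\|+h\|f\|$. Since $h(1+z_i)\to0$ by \eqref{apriori}, we get $\|r\|\le C(\|D\|+h\lambda+hz_i)$. Young's inequality then yields
\begin{equation}\label{res}
|\E r|+|\E[rS]|\le o(1)\,h(1+z_i)+C\sqrt h\,\Dc_i .
\end{equation}

\smallskip
\noindent{\it Step 2. An energy inequality.} Expanding $V_{i+1}=\|S+D\|^2$ gives
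\begin{equation}\label{ident}
V_i+\Dc_i=V_{i+1}-2\E[DS],\qquad\E[DS]=\E[rS]-h\Cov(f,U).
\end{equation}
We have $|\Cov(q,U)|\le C(z_i\sqrt{V_i}+V_i)$, and $|\Cov(\bar k,U)|\le C/d$ by \eqref{estk}. Put $c_i=|\Cov(\tilde k_{t_i},U)|$. By \eqref{res} and Young's inequality, for large $d$,
\begin{equation}\label{energy}
V_i+\tfrac12\Dc_i\le V_{i+1}+ChV_i+o(1)\,h+2hc_i .
\end{equation}
Always $c_i\le C\lambda$. For $t_i\ge\tau$ we also have $c_i\le\Gamma_M(\tau)+M|\E\tilde k_{t_i}|$, so \eqref{estk} gives
\begin{equation}\label{sumc}
\sum_{t_i\ge\tau}hc_i\le\Gamma_M(\tau)+C\big(e^{-\lambda\tau}+1/d\big)\to0 .
\end{equation}

\smallskip
\noindent{\it Step 3. The networks are almost constant on $[\tau,1)$.} Take first $i=N-1$, so that $U^+=\cos\phi_1$. By \eqref{apriori}, $\Dc_{N-1}\le C$. Hence $\E[DS]\to0$ by \eqref{res} and \eqref{ident}. Moreover $\E_iU^+=e^{-\lambda h}\cos\phi_{t_i}$, and $|\E_i[U^+\Delta W_i]|\le h\sqrt{2\lambda}$ by Gaussian integration by parts. Therefore
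\[
|\E[U^+S]|\le\Gamma_M(\tau)+Me^{-\lambda}+hz_i\sqrt{2\lambda}\to0 .
\]
It follows that $V_{N-1}\le\|S\|^2=\E[U^+S]-\E[DS]\to0$.

Apply the discrete Gronwall lemma to \eqref{energy} and \eqref{sumc} for $\tau\le t_i\le t_{N-2}$. For $t_i<\tau$, sum \eqref{energy} using $c_i\le C\lambda$ and $V_i\le M^2$. We obtain
\[
\max_{\tau\le t_i<1}V_i\to0,\qquad\sum_{\tau\le t_i\le t_{N-2}}\Dc_i\to0,\qquad\sum_{t_i<\tau}\Dc_i\le C\lambda\tau .
\]
Now sum over all $i<N$, using the Cauchy--Schwarz inequality for the first sum:
\begin{equation}\label{sums}
\sum_ihz_i\le o(1)+C\tau\sqrt\lambda\to0,\qquad\sqrt h\sum_i\Dc_i\le C\sqrt{h\lambda}\;\tau\sqrt\lambda\to0,\qquad\sum_ihV_i\to0 .
\end{equation}
This is where blindness is needed down to dates of order $o(1/d)$.

\smallskip
\noindent{\it Step 4. The equation for the mean.} We have $m_i=m_{i+1}+h\E f-\E r$, and by \eqref{estk}
\[
\E f=\kappa(t_i)+\tfrac12m_i^2+\lambda e^{-\lambda t_i}\cos\phi_0+O\big(V_i+z_i+de^{-\lambda t_i}+1/d\big).
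\]
By \eqref{res} and \eqref{sums}, the terms $|\E r|$ and the remainders multiplied by $h$ sum to $o(1)$. Since $m_N\to0$ and $h\lambda\to0$,
\[
m_i=e^{-\lambda t_i}\cos\phi_0+\sum_{j=i}^{N-1}h\big(\kappa(t_j)+\tfrac12m_j^2\big)+o(1).
\]
The numbers $y_i=m_i-e^{-\lambda t_i}\cos\phi_0$ are bounded, and $\sum_jh|m_j^2-y_j^2|\to0$. So
\[
y_i=\sum_{j=i}^{N-1}h\big(\kappa(t_j)+\tfrac12y_j^2\big)+o(1).
\]
By comparison, the solution of \eqref{ode} satisfies $0\le y(s)\le s/2$ on $[0,1]$. The values $y(1-t_i)$ satisfy the same relation as the $y_i$, so Gronwall's lemma gives $y_0\to y(1)$. As $\widehat\Uc_0(x_0)=y_0+\cos\phi_0$ and $u(0,x_0)=\frac12+\cos\phi_0$, the error tends to $\mathfrak b$.

It remains to evaluate $\mathfrak b$. For $P(s)=\frac s4-\frac{s^3}{32}-\frac{s^5}{640}$,
\[
(y-P)'=\tfrac12(y+P)(y-P)+\frac{s^6}{10240}+\frac{s^8}{20480}+\frac{s^{10}}{819200}.
\]
Hence $0\le y(1)-P(1)\le3\cdot10^{-5}$, and $P(1)=0.2171875$. \ep

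\section{Comparison with the numerical results}\label{secnum}

We have run no new experiments. The table shows the errors on $u(0,x_0)$ computed from the averages reported in \cite[Section 5.2]{HPW}, next to the limit of Theorem \ref{thm3}.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $d=8$ & $d=10$ & limit $\mathfrak b$\\\hline
DBDP1 & $+0.009$ & $-0.096$ & $-0.283$\\\hline
DBDP2 & $-0.084$ & $-0.181$ & $-0.283$\\\hline
\end{tabular}
\end{center}

The large errors have the predicted sign, and they move towards $\mathfrak b$ as $d$ grows. The observation that larger networks do not help also agrees with Theorem \ref{thm1}. This agreement is only qualitative. Our theorems are asymptotic, and at $d=10$ and $N=120$ one has $h\lambda\approx0.16$, so the time discretization contributes as well.

The test case that \cite{HPW} solves in dimension $50$ has the frequency vector $(1,\dots,1)$. This vector has a single rearrangement, so the barrier is absent there. For \eqref{pde}, our assumptions show what must change in order to avoid it. One can break the symmetry of the initialization, or use the data through more than one value per path. For instance, $D_xg$ is parallel to $w$, so one derivative of the terminal condition reveals the direction that the queries (Q1) and (Q2) find only at cost $d^{(1/2-o(1))d}$.

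\end{document}
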